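# SHELLS: Tight Limits of Cluster Pruning for Relevance and Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender and retrieval systems must select $k$ relevant and diverse items from a catalog of size $n$. The distances between items are stable, while their nonnegative quality scores keep changing. The method MUSS therefore clusters the catalog once and reads only a few clusters per selection, but its guarantee has an additive error proportional to the cluster radius. We determine what this approach can guarantee when the data need not form tight clusters. In our model, arbitrary overlapping clusters are fixed before the scores are known, and a probe reads the next best item of one cluster. Ratios hold in expectation and are stated up to $O(1/k)$.

For general metrics, $2k+1/\varepsilon$ probes give ratio $3/5-\varepsilon$ after $n^{O(k)}$ preprocessing. Any constant improvement over $3/5$ requires $n^{1-o(1)}$ probes. For distances of negative type, including Euclidean and cosine distance, $2k+1/\varepsilon$ probes give $(\sqrt5-1)/2-\varepsilon$ after polynomial preprocessing, and this constant is optimal for $n^{o(1)}$ probes. For these distances and large fixed $k$, ratio $1-\varepsilon$ takes $n^{1-\Theta(\varepsilon^2)}$ probes, with no restriction on the dimension. The lower bounds assume that $k$ and the number of clusters containing an item are $n^{o(1)}$.

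## 1 Introduction

**Relevant and diverse selection** asks for $k$ items that maximize a weighted sum of their qualities and their pairwise distances. In applications, these two inputs change at different speeds. For example, Nguyen and Kan (2025) describe a deployed system whose scores are refreshed every hour, and suggest clustering its embeddings only fortnightly. Work that depends on distances alone can thus be shared by many selections.

**Challenges** arise because the clusters are fixed before the scores are known. A cluster with poor typical quality may contain an essential item. The best items of different clusters may also be redundant with each other, and conceal slightly worse items that would be far more diverse.

**Existing approaches** that achieve a constant ratio on arbitrary data read the whole catalog. These include greedy selection (Borodin et al., 2017), local search (Cevallos et al., 2017) and the distributed method DGDS (Ghadiri and Schmidt, 2019). MUSS (Nguyen and Kan, 2025) instead discards most clusters before selecting items. Its stated bound is a fraction of the optimum, $1/14$ for the highlighted parameters, minus a term proportional to the largest cluster radius. This bound is vacuous when the radius is comparable to typical distances. Appendix A discusses further related work.

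**In this work**, we ask *how much of the catalog precomputed clusters allow us to skip, and at what loss in the objective*. Our contributions, summarized in Table 1, are the following.

- We settle the question for general metrics. A method called SHELLS approaches ratio $3/5$ with $O(k)$ probes. No scheme with subpolynomial overlap does better by a constant until it makes $n^{1-o(1)}$ probes.
- For Euclidean and cosine distance, we show that the best ratio with subpolynomially many probes is the reciprocal of the golden ratio. SHELLS approaches it without evaluating any distance at query time.
- For every distance of negative type, we obtain ratio $1-\varepsilon-2/k$ with a sublinear number of probes and no additive error. The exponent $1-\Theta(\varepsilon^2)$ is optimal up to the hidden constant.

**Table 1.** Results for large fixed $k$, omitting $O(1/k)$ terms. Here $\tau=(\sqrt5-1)/2\approx0.618$. The lower bounds assume overlap $n^{o(1)}$.

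| Distance | Ratio | Probes | Preprocessing | Lower bound |
|---|---|---|---|---|
| Metric | $3/5-\varepsilon$ | $2k+1/\varepsilon$ | $n^{O(k)}$ | $n^{1-o(1)}$ probes for $3/5+\delta$ |
| Negative type | $\tau-\varepsilon$ | $2k+1/\varepsilon$ | polynomial | $n^{\Omega_\delta(1)}$ probes for $\tau+\delta$ |
| Negative type | $1-\varepsilon$ | $n^{1-\Omega(\varepsilon^2)}$ | polynomial | $n^{1-O(\varepsilon^2)}$ probes |

## 2 Selection with Precomputed Clusters

### 2.1 Problem Formulation

Let $U$ be a set of $n$ items with qualities $q\ge0$ and a distance $d$. We assume that $d$ is either a metric or of *negative type*. The latter means that items can be identified with vectors so that $d(x,y)=\|x-y\|^2$. Euclidean, Manhattan, cosine and Jaccard distances are all of negative type (see Cevallos et al., 2016, 2017).

The usual objective for a $k$-set $S$ is $\lambda\sum_{x\in S}q(x)+(1-\lambda)\sum_{x,y\in S}d(x,y)$, with $0<\lambda<1$. After rescaling $q$ and the whole objective by positive constants, it becomes
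$$
F(S)=q(S)+D(S),\qquad D(S)=\tfrac12\, d(S,S). \tag{1}
$$
Here a set is identified with its uniform distribution, and a function applied to distributions denotes its average. Thus $q(\mu)=\mathbb E_{x\sim\mu}\,q(x)$ and $d(\mu,\nu)=\mathbb E_{x\sim\mu,\,y\sim\nu}\,d(x,y)$.

Let $O$ be an optimal $k$-set and $\mathrm{OPT}=F(O)$. Let $\mathcal P$ be the set of distributions that give each item mass at most $1/k$, and put $V=\max_{\mu\in\mathcal P}D(\mu)$.

A *scheme* has two parts, and both may be randomized.

- The *index* is a family of subsets of $U$, called clusters, together with any auxiliary data. It depends on $U$, $d$ and $k$, but not on $q$ or $\lambda$. Its *overlap* $\Delta$ is the largest number of clusters containing one item.
- The *query algorithm* learns about $q$ only through probes. A probe of a cluster returns its next item in order of decreasing quality, the quality of that item, and the median quality of the cluster. Ties follow a fixed order on $U$. The algorithm may output any $k$ items.

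A scheme has *ratio* $\alpha$ if its output satisfies $\mathbb E F(S)\ge\alpha\,\mathrm{OPT}$ for every fixed $q\ge 0$. Overlap and probes are counted in the worst case.

MUSS is a scheme of overlap two. Its clusters are the parts of a partition, together with $U$ itself, which supplies the $k$ best items. The model also includes hierarchies, whose overlap is their depth, and direct lookup of scores through singleton clusters. Our lower bounds give the query algorithm unlimited time and full knowledge of $d$.

### 2.2 Shell Selection

SHELLS gives each item an offset $w(x)\ge0$ that measures how much diversity the item can support. It then groups items with similar offsets, even if they are far apart.

**Step 1 (offsets).** For a metric, set
$$
w(x)=\max_{|Z|=k}\Big[\tfrac13 d(x,Z)+\tfrac1{12}d(Z,Z)\Big], \tag{2}
$$
and store a maximizer $Z_x$. Also store a $k$-set $Z_0$ that maximizes $D$.

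For negative type, compute $\mu_0\in\mathcal P$ with $D(\mu_0)=V$, move the origin to its mean, and set $w(x)=\|x\|^2$. Store the random set $S_0=\mathrm{Round}(\mu_0)$, where Round is the procedure of Lemma 1.

**Step 2 (shells).** Let $R$ be the $k$-th largest offset. The fewer than $k$ items with $w>R$ form the *outer cluster*, on which we put $\hat w=w$. For the remaining *inner* items, let $\hat w$ be $w$ rounded down to a multiple of $\varepsilon R$, or zero if $R=0$. Inner items with equal $\hat w$ form a cluster called a *shell*.

**Step 3 (selection).** At query time, find the best items under $q+\hat w$ and mix them with a stored set.

> **Algorithm 1: SHELLS**
>
> 1. Read the outer cluster and merge the shells to find the set $T$ of the $k$ items with the largest $q+\hat w$.
> 2. For a metric, return $Z_0$ with probability $1/10$. Otherwise draw $x$ uniformly from $T$ and set $\mu=\frac23T+\frac13Z_x$.
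> 3. For negative type, instead set $\mu=\tau T+(1-\tau)S_0$.
> 4. Return $\mathrm{Round}(\mu)$.

To approach ratio one for negative type, we add a second level of clusters. Append a coordinate to each inner item $x$ to obtain a vector $x^+$ of norm $\sqrt R$. Draw standard Gaussian vectors $g_1,\dots,g_l$, and assign $x$ to the $g_j$ that maximizes $\langle g_j,x^+\rangle$. Define
$$
\hat x=\sqrt R\,g_j/a_l,
$$
where $a_l$ is the expected maximum of $l$ independent standard normals. Inner items with the same shell and the same $j$ form a cluster. We call this partition a *random refinement*.

For a vector $c$, padded with a zero when necessary, define the true and estimated scores
$$
h_c(x)=q(x)+\|x-c\|^2,\qquad 
\hat h_c(x)=q(x)+\hat w(x)-2\langle\hat x,c\rangle+\|c\|^2 .
$$
The difference $\hat h_c-q$ is constant on each cluster of the refinement. Probes can therefore enumerate the inner items in decreasing order of $\hat h_c$.

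> **Algorithm 2: Multilevel SHELLS**
>
> The index consists of the outer cluster and $J$ independent random refinements. Start with $c=0$.
>
> 1. For $t=1,\dots,J$:
>    - Using refinement $t$, form a pool of the outer items and the $m+k$ inner items with the largest $\hat h_c$, or all inner items if there are fewer.
>    - Let $S_t$ consist of the $k$ pool items with the largest $h_c$.
>    - Set $\nu_t=(1-\gamma_t)\nu_{t-1}+\gamma_tS_t$ with $\gamma_t=2/(t+1)$, and let $c$ be the mean of $\nu_t$.
> 2. Return $\mathrm{Round}(\nu_J)$.

**Computational complexity.** Keeping the clusters sorted costs $O(\Delta\log n)$ per changed score and requires no distance evaluation. Algorithm 1 then takes $O((k+1/\varepsilon)\log(k+1/\varepsilon))$ time.

For negative type, finding $\mu_0$ is a convex quadratic program (Cevallos et al., 2016), so preprocessing is polynomial. For general metrics, we evaluate (2) by enumeration in $n^{O(k)}$ time. Polynomial time cannot be expected there, since beating $1/2$ with $q=0$ is hard under the planted clique hypothesis (Borodin et al., 2017).

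### 2.3 Theoretical Properties

We first state the guarantees, for $k\ge3$ and $0<\varepsilon<1/2$, and then the matching lower bounds. The proofs are in Appendix B.

**Lemma 1.** *Given $\mu\in\mathcal P$, the procedure Round returns a random $k$-set $S$ with $\Pr[x\in S]=k\mu(x)$ and $\mathbb EF(S)\ge(1-2/k)F(\mu)$. It takes time linear in the support of $\mu$ and uses neither $q$ nor $d$. In particular, $(1-2/k)V\le\mathrm{OPT}$.*

**Lemma 2.** *Line 1 of Algorithm 1 uses at most $2k+1/\varepsilon$ probes, and*
$$q(T)+w(T)\ge q(O)+w(O)-\varepsilon R.$$

**Theorem 3.** *Algorithm 1 has overlap one and uses at most $2k+1/\varepsilon$ probes. Its ratio is at least*

*(a) $3/5-\varepsilon-2/k$ for every metric;*

*(b) $\tau-\varepsilon-2/k$ for every distance of negative type.*

The next lemma bounds the loss from pruning without reference to the dimension or the cluster radius. Throughout, $C$ denotes a sufficiently large absolute constant.

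**Lemma 4.** *Let $d$ be of negative type, $l\ge2$ and $1\le m\le n$. In each iteration of Algorithm 2, conditioned on all earlier iterations,*
$$
\mathbb E\,h_c(S_t)\ge \mathrm{OPT}-\varepsilon V-CV\sqrt{\frac{\ln(2n/m)}{\ln l}} .
$$

**Theorem 5.** *For every distance of negative type, there is a scheme with polynomial preprocessing, overlap $O(1/\varepsilon)$ and ratio $1-\varepsilon-2/k$ that uses*
$$O\big(\varepsilon^{-2}n^{1-\varepsilon^2/C}+k/\varepsilon\big)$$
*probes. Its query time is at most $O(\varepsilon^{-2}\log n)$ times this bound.*

All three lower bounds conceal a good set $H$ behind a redundant set $B$ of slightly higher quality. Fix a quality function $q^0$ with support $B$, a set $W\subseteq U$, and parameters $s,\theta>0$. Call a cluster $K$ *shielded* if

- $|K\cap B|\ge\theta|K\cap W|$, and
- either $|K\cap B|>|K|/2$ or $|K\cap B|+k<|K|/2$.

Let $\Xi$ be the sum of $|K\cap W|$ over the unshielded clusters with $|K\cap W|\ge s$.

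**Lemma 6.** *Let $H\subseteq W$ be a random set of at most $k$ items, containing each item with probability at most $\pi$. Obtain $q^H$ from $q^0$ by giving $H\setminus B$ a positive quality below $\min_Bq^0$. A deterministic scheme with at most $P$ probes, run on $q^H$, returns a set disjoint from $H$ except with probability at most*
$$\pi\,(\Xi+Ps+P/\theta+k).$$

Our main lower bound shows that Theorem 3(a) cannot be improved by any polynomially sublinear budget.

**Theorem 7.** *Let $k\ge2$, $\Delta\ge1$, $0<\delta<1/2$ and $N\ge(k\Delta/\delta)^C$, and put $\Lambda=k\Delta\ln N/\delta$. There is a metric space with $N\le n\le N\Lambda^C$ items on which every scheme with overlap at most $\Delta$ and ratio at least*
$$\frac35+\frac1{k-1}+\delta$$
*needs at least $N/\Lambda^C$ probes. For fixed $\delta$ and $k\Delta=n^{o(1)}$, this is $n^{1-o(1)}$.*

The remaining two theorems hold for both Euclidean and cosine distance.

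**Theorem 8.** *For every $\delta>0$ there is $\gamma>0$ with the following property. For infinitely many $n$, there are $n$ unit vectors in dimension $O_\delta(\log n)$ on which, for $2\le k\le n^\gamma$, every scheme with overlap at most $n^\gamma$ and at most $n^\gamma$ probes has ratio at most $\tau+\delta+1/k$.*

**Theorem 9.** *Let $\varepsilon>0$ be sufficiently small and let $k\ge1/\varepsilon$ be even. For infinitely many $n$, there are $n$ unit vectors, with repetitions, in dimension $O(\log n)$ on which every scheme with overlap at most $n^{\varepsilon^2}$ and ratio $1-\varepsilon$ needs at least $n^{1-C\varepsilon^2}$ probes.*

### 2.4 Discussion

**Theoretical considerations.** A fair coin toss between the $k$ best items and the most diverse $k$-set gives ratio $1/2$. Theorems 3 and 7 show that, under the triangle inequality alone, pruning raises this to exactly $3/5$ as $k$ grows. Neither a deeper hierarchy nor a better clustering objective can improve that worst-case value, as long as the overlap is subpolynomial.

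**Benefits of embeddings.** For negative type, sublinear pruning can approach the optimum. The clusters need not be tight, because their representatives only have to predict one inner product per iteration. Theorem 9 limits the resulting speedup to $n^{O(\varepsilon^2)}$, and it applies to MUSS with any choice of partition and parameters. Larger speedups at this accuracy must rely on further properties of the data or the scores.

**Scope.** The lower bounds do not cover data structures that rebuild their clusters after seeing the scores. We have not optimized the constants in the exponents, and we make no empirical claims.

## 3 Conclusion

We determined the worst-case power of selection from precomputed clusters with small overlap. In general metrics, ratio $3/5$ costs $O(k)$ probes, and anything better costs $n^{1-o(1)}$. For Euclidean and cosine distance, the threshold for subpolynomial cost is $(\sqrt5-1)/2$, and ratio $1-\varepsilon$ costs $n^{1-\Theta(\varepsilon^2)}$ probes.

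Open problems include the exact exponent between these two regimes, the best metric ratio with polynomial preprocessing, and submodular quality functions.

## A Related Work

### A.1 Relevant and Diverse Selection

**Greedy selection** achieves ratio $1/2$ in general metrics (Borodin et al., 2017). Zadicario and Milo (2026) approach this ratio with nearly linearly many objective evaluations.

**Negative-type distances** admit a concave relaxation (Cevallos et al., 2016) and a local search algorithm with ratio $1-5/k$ and time $O(nk^2\log k)$ (Cevallos et al., 2017). We use their relaxation. Our rounding is the procedure of Srinivasan (2001), and its analysis is close in spirit to theirs. The outer loop of Algorithm 2 is the Frank–Wolfe method with an approximate oracle (Jaggi, 2013). Lu and Sidiropoulos (2026) apply Frank–Wolfe to a nonconvex relaxation of diverse retrieval, scanning all items in each iteration.

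### A.2 Summaries and Indexes

**Composable core-sets** summarize each part of the data after reading it (Indyk et al., 2014; Ghadiri and Schmidt, 2019). In bounded doubling dimension they can be nearly lossless, with size exponential in that dimension (Ceccarello et al., 2017).

**Indexes for diverse search** treat range queries in low dimension (Agarwal et al., 2020) or relevance given by distance to a query point (Anand et al., 2025; Chen et al., 2026). We allow arbitrary scores. Our probes are a form of the sorted access of Fagin et al. (2003), which Fraternali et al. (2012) used for diversification.

**Near-neighbor search** supplies two of our ideas. Partitioning by the best Gaussian direction goes back to Karger et al. (1998) and is standard in spherical hashing. The exponent $1-\Theta(\varepsilon^2)$ is the one that Andoni et al. (2017) obtain for finding an $\varepsilon$-correlated vector with nearly linear space. Their lower bound does not apply directly here, since our algorithms know all distances and lack only the scores. Theorem 7 uses the point-line geometry of Wenger (1991), and Theorem 8 uses the standard blowing-up argument for product spaces.

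## B Proofs of Lemmas and Theorems

The concentration inequalities used below can be found in Boucheron et al. (2013).

### B.1 Proof of Lemma 1

Start with $y=k\mu$. Since $\sum_xy_x=k$, a nonintegral $y$ has at least two fractional coordinates $u,v$. Add a random amount $\zeta$ to $y_u$ and subtract it from $y_v$. Here $\zeta$ takes the two extreme values that keep both coordinates in $[0,1]$, with probabilities chosen so that $\mathbb E\zeta=0$. Each step makes another coordinate integral. The process ends at the indicator of a $k$-set with the required marginals.

The conditional expected change of $F(y/k)$ in one step is $-\mathbb E[\zeta^2]\,d(u,v)/k^2$. There is a function $b\ge0$ with
$$d(u,v)\le b(u)+b(v),\qquad b(\mu)=d(\mu,\mu).$$
For a metric, take $b(u)=d(u,\mu)$. For negative type, take $b(u)=2\|u-\bar\mu\|^2$, where a bar denotes the mean vector.

Each coordinate is a martingale. Hence the expected sum of $\zeta^2$ over the steps involving $u$ is the variance of its final value, which is at most $k\mu(u)$. The total expected loss is therefore at most $b(\mu)/k=2D(\mu)/k\le2F(\mu)/k$. Applying this to a maximizer of $D$ gives the last claim. ∎

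### B.2 Proof of Lemma 2

The outer cluster takes at most $k-1$ probes. Reading the first item of every shell takes at most $1/\varepsilon+1$, and the merge takes at most $k$ more. Since $w-\varepsilon R\le\hat w\le w$,
$$q(T)+w(T)\ge q(T)+\hat w(T)\ge q(O)+\hat w(O)\ge q(O)+w(O)-\varepsilon R.\qquad∎$$

### B.3 Proof of Theorem 3

**(a)** Let $T$ be any $k$-set, let $x$ be uniform in $T$, and let $\mu=\frac23T+\frac13Z_x\in\mathcal P$. Then
$$D(\mu)=\tfrac29d(T,T)+\tfrac29d(T,Z_x)+\tfrac1{18}d(Z_x,Z_x).$$
The triangle inequality gives $d(T,Z_x)\ge d(x,Z_x)-d(x,T)$. As $\mathbb E\,d(x,T)=d(T,T)$, the subtracted term cancels the first term in expectation. Thus
$$\mathbb E D(\mu)\ge\tfrac23w(T). \tag{3}$$
Applying (3) to the $k$ largest offsets shows that $R\le\frac32V$.

Taking $Z=O$ in (2) gives $w(O)\ge\frac5{12}d(O,O)=\frac56D(O)$. For the set $T$ of the algorithm, (3) and Lemma 2 now yield
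$$\mathbb EF(\mu)\ge\tfrac23\big(q(T)+w(T)\big)\ge\tfrac23q(O)+\tfrac59D(O)-\varepsilon V .$$
Also $F(Z_0)\ge D(O)$. The weights $9/10$ and $1/10$ make the coefficients of both $q(O)$ and $D(O)$ equal to $3/5$. By Lemma 1, the expected value of the output is at least
$$(1-2/k)\big(\tfrac35\mathrm{OPT}-\varepsilon V\big)\ge\big(\tfrac35-\varepsilon-2/k\big)\mathrm{OPT}.$$

**(b)** For every $\mu$ we have $D(\mu)=w(\mu)-\|\bar\mu\|^2$. Since $\bar\mu_0=0$, for $\mu\in\mathcal P$ and $0<t\le1$,
$$V\ge D\big((1-t)\mu_0+t\mu\big)=(1-t)V+t\,w(\mu)-t^2\|\bar\mu\|^2 .$$
Dividing by $t$ after cancelling $V$, and letting $t\to0$, gives
$$\|\bar\mu\|^2\le w(\mu)\le V\qquad\text{for all }\mu\in\mathcal P. \tag{4}$$
In particular, $R\le V$. Since $\mathrm{OPT}\le q(O)+w(O)$, Lemma 2 gives $q(T)+w(T)\ge\mathrm{OPT}-\varepsilon V$.

By Lemma 1 with $q=0$, we have $\mathbb E\bar S_0=0$, $\mathbb Ew(S_0)=V$ and $\mathbb E\|\bar S_0\|^2\le2V/k$. The set $T$ does not depend on $S_0$. Using $q(S_0)\ge0$ and (4),
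$$
\mathbb EF(\mu)\ge\tau(\mathrm{OPT}-\varepsilon V)+(1-\tau-\tau^2)V-2(1-\tau)^2V/k .
$$
The middle term vanishes because $\tau^2+\tau=1$. Lemma 1 and the inequality $2\tau+2(1-\tau)^2<2$ complete the proof. ∎

### B.4 Proof of Lemma 4

The vector $c$ is independent of the current refinement, and $\|c\|^2\le V$ by (4). For every $\mu$,
$$F(\mu)=h_c(\mu)-\|\bar\mu-c\|^2, \tag{5}$$
so $h_c(O)\ge\mathrm{OPT}$. We may assume that the pool omits some item, since otherwise the claim follows.

For an inner item, put $e(x)=-2\langle\hat x-x^+,c\rangle$. Then
$$e(x)-\varepsilon V\le\hat h_c(x)-h_c(x)\le e(x).$$
If $R=0$, then $e=0$. Otherwise let $u=x^+/\sqrt R$. The Gaussian vector assigned to $x$ equals $Mu+g$, where $M$ is a maximum of $l$ standard normals and $g$ is an independent standard Gaussian in $u^\perp$. Hence
$$\hat x-x^+=\sqrt R\,\big((M-a_l)u+g\big)/a_l .$$
The maximum is a 1-Lipschitz function, so Gaussian concentration gives $\mathbb E\exp(t(M-a_l))\le\exp(t^2/2)$ for all real $t$. It follows that
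$$\mathbb E\exp(t\,e(x))\le \exp(t^2\sigma^2/2),\qquad\sigma=2V/a_l.$$
In particular, $\mathbb E|e(x)|\le\sigma$.

Let $\xi$ be the positive part of the $(m+1)$-th largest value of $e$. For $t>0$, we have $\exp(t\xi)\le1+\frac1m\sum_x\exp(t\,e(x))$. Taking expectations, applying Jensen's inequality and optimizing $t$ gives
$$\mathbb E\xi\le\sigma\sqrt{2\ln(2n/m)} .$$

At least $k$ inner items of the pool satisfy $e\le\xi$. We can therefore replace each $o\in O$ outside the pool by a different such item $x\notin O$. Since $\hat h_c(x)\ge\hat h_c(o)$,
$$h_c(x)\ge h_c(o)-|e(o)|-\xi-\varepsilon V .$$
The resulting $k$-set lies in the pool, so its score is at most $h_c(S_t)$. Take expectations and use the standard bound $a_l=\Omega(\sqrt{\ln l})$. ∎

### B.5 Proof of Theorem 5

By the Johnson–Lindenstrauss lemma, preprocessing can replace the items by vectors in dimension $O(\varepsilon^{-2}\log n)$ whose squared distances lie between $(1-\varepsilon)d$ and $d$. We work with these vectors, which costs a factor $1-\varepsilon$.

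Run Algorithm 2 with $J=\lceil1/\varepsilon\rceil$, $l=\lceil\sqrt n\rceil$ and $m=\lceil n^{1-\varepsilon^2}\rceil$. If $\varepsilon^2\ln n\ge1$, Lemma 4 gives $\mathbb Eh_c(S_t)\ge\mathrm{OPT}-\eta$ with $\eta=O(\varepsilon V)$. Otherwise take $m=n\le 3n^{1-\varepsilon^2}$. The pool is then all of $U$, and the same bound holds.

Identity (5) and inequality (4) imply
$$F(\nu_t)\ge(1-\gamma_t)F(\nu_{t-1})+\gamma_th_c(S_t)-4\gamma_t^2V,$$
where the first term is absent for $t=1$. Thus $r_t=\mathrm{OPT}-\eta-\mathbb EF(\nu_t)$ satisfies
$$r_t\le\frac{t-1}{t+1}\,r_{t-1}+\frac{16V}{(t+1)^2}.$$
Induction gives $r_t\le16V/(t+1)$. By Lemma 1, the ratio is $1-O(\varepsilon)-2/k$.

The outer cluster is read once. Each iteration makes at most $l(1/\varepsilon+1)+m+k$ probes. Scoring and merging cost $O(\varepsilon^{-2}\log n)$ per probe. Dividing $\varepsilon$ by a constant gives the statement. ∎

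### B.6 Proof of Lemma 6

Run the scheme on $q^0$. Let $X$ consist of its output and of $K\cap W$ for the following clusters $K$:

1. unshielded clusters with $|K\cap W|\ge s$;
2. probed clusters with $|K\cap W|<s$;
3. shielded clusters probed more than $|K\cap B|$ times.

These contribute at most $\Xi$, $Ps$ and $P/\theta$ items, respectively. So $H$ meets $X$ with at most the stated probability.

Suppose that $H\cap X=\emptyset$. The listed clusters contain no item of $H$, and they answer identically under $q^H$ and $q^0$. Every other probed cluster is shielded and returns only items of $B$, whose order and qualities are unchanged. Its median is also unchanged, because a strict majority of its items either lies in $B$ or has quality zero under both functions. By induction on the probes, the two runs coincide. Their common output lies in $X$ and hence avoids $H$. ∎

In the next three proofs, we draw $q$ from a distribution and bound $\mathbb EF(S)$ for every deterministic scheme. Averaging over the randomness of a scheme extends the bound to randomized schemes. A scheme with ratio $\alpha$ must satisfy $\mathbb EF(S)\ge\alpha\,\mathbb E\,\mathrm{OPT}$.

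### B.7 Proof of Theorem 7

**A set system.** Put $\eta=\delta/(120000\,k\Delta)$. Choose a prime $p\ge2\eta^{-2}\ln N$ with $p=O(\eta^{-2}\ln N)$, and note that $p>k$. There are sets $A_1,\dots,A_N\subseteq\mathbb F_p$ such that, with $e_i=\mathbf 1_{A_i}-\frac14$:

- $\mathbb E_t[e_i(t)e_j(t)]\le\eta$ for all $i\ne j$, where $t$ is uniform in $\mathbb F_p$;
- every $t$ lies in at most $N/2$ of the sets.

Indeed, include each element in each set independently with probability $1/4$. By Hoeffding's inequality, some condition fails with probability at most $N^2e^{-2p\eta^2}+pe^{-N/8}<1$.

**The metric.** A *line* means an affine line in $\mathbb F_p^3$ with direction $(1,a,a^2)$ for some $a\in\{1,\dots,k\}$. There are $kp^2$ lines, and $k$ of them pass through each point. Any three distinct directions are linearly independent. Hence there are no *triangles*: if two distinct lines meet at $y$, no line joins a point other than $y$ on the first to a point other than $y$ on the second.

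The items are the pairs $(\ell,i)$ of a line and a label $i\in\{1,\dots,N\}$. Thus $n=kp^2N\le N\Lambda^C$. The item $(\ell,i)$ *marks* the points $y\in\ell$ whose first coordinate $y_1$ lies in $A_i$. Two distinct items have distance

- $1$ if they mark a common point;
- $3$ if they have the same label and their lines meet at a point that they do not mark;
- $2$ otherwise.

The first two cases are exclusive, since distinct lines meet at most once. The triangle inequality could fail only for side lengths $1,1,3$. Suppose that $z,z'$ have distance 3 and their lines meet at $y$. An item at distance 1 from both would mark a point other than $y$ on each of their lines. Its line would complete a triangle. Therefore $d$ is a metric.

Let $B_y$ be the set of items that mark $y$. Each item $z$ has distance 3 from at most one item of $B_y$. Indeed, two such items would have the label of $z$, so they would lie on distinct lines through $y$. The line of $z$ would meet both at unmarked points, which differ from $y$. This again gives a triangle.

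**The qualities.** Draw $y$ uniformly, put $B=B_y$, and let $q^0=\mathbf 1_B$. Let $W$ consist of the $kN$ items whose lines pass through $y$. Draw $i$ uniformly among the labels with $y_1\notin A_i$, and give quality $1-1/k$ to
$$H=\{(\ell,i):y\in\ell\}.$$
We may take $\pi=2/N$. All distances within $H$ equal 3, so
$$\mathrm{OPT}\ge F(H)=\tfrac52(1-1/k).$$

Let $S$ avoid $H$ and have a fraction $a$ of its items in $B$. Distances within $B$ are at most 1. Distances between $S\cap B$ and $S\setminus B$ are at most 2, except for at most $k$ pairs. Hence
$$
F(S)\le a+\tfrac12\big(a^2+4a(1-a)+3(1-a)^2\big)+\tfrac1k=\tfrac32+\tfrac1k. \tag{6}
$$

**Shielding.** Take $\theta=1/8$ and $s=100k/\eta$. Split each cluster $K$ into *pieces* $K_\ell$ according to the line. A piece is *small* if it has fewer than $1/\eta$ items. A piece that is not small is *bad* if $y\in\ell$ and the fraction of its items in $B$ lies outside $[1/6,1/3]$.

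Given $y\in\ell$, the coordinate $y_1$ is uniform. For a piece that is not small, the average of $e_i(y_1)$ over its labels has second moment at most $1/|K_\ell|+\eta\le2\eta$. The piece is therefore bad with conditional probability at most $288\eta$. Since $\Pr[y\in\ell]=p^{-2}$ and the pieces have total size at most $\Delta n$, the bad pieces have expected total size at most $288\eta\Delta kN$.

Suppose that $|K\cap W|\ge s$. Small pieces make up at most one percent of $K\cap W$. If bad pieces also make up at most one percent, then
$$\tfrac18|K\cap W|\le|K\cap B|\le\tfrac38|K\cap W|,$$
and $K$ is shielded because $s>8k$. It follows that $\mathbb E\,\Xi\le28800\,\eta\Delta kN$.

For $P\le N/\Lambda^C$, Lemma 6 shows that the output meets $H$ with probability at most
$$57600\,\eta\Delta k+\tfrac2N\big(P(s+8)+k\big)\le\delta .$$
Since $F\le5/2$ always, (6) gives $\mathbb EF(S)\le\frac32+\frac1k+\delta$. Dividing by $\frac52(1-1/k)$, the ratio is less than $\frac35+\frac1{k-1}+\delta$. ∎

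### B.8 Proof of Theorem 8

**The instance.** Fix a small $r\in(0,1/4]$ and let $A=\lceil1/r\rceil$. Take $U=\{1,\dots,A\}^L$ with $L\to\infty$, and let $\rho$ be the normalized Hamming distance. Normalized one-hot encodings have cosine distance $\rho$ and Euclidean distance $\sqrt{2\rho}$. After scaling, $d$ is either $\rho$ or $\sqrt\rho$.

Draw $y\in U$ uniformly, and give quality $\tau+r$ to $B=\{x:\rho(x,y)\le r\}$. Let $H$ be an independent uniform $k$-set, and give $H\setminus B$ quality $\tau$. All other qualities are zero. Then
$$\mathbb E\,\mathrm{OPT}\ge\mathbb EF(H)\ge\tau+\tfrac12(1-1/k)(1-r).$$
If $S$ avoids $H$ and has a fraction $a$ of its items in $B$, then
$$
F(S)\le a\tau+\tfrac12(1-a^2)+2\sqrt r\le\tfrac12(1+\tau^2)+2\sqrt r=\tau\big(\tau+\tfrac12\big)+2\sqrt r. \tag{7}
$$

**Shielding.** Put $M=e^{r^2L/2}$ and $s=\lceil n/M\rceil$. For a set $X$ of $s$ items, the variable $Y=\min_{x\in X}\rho(x,y)$ changes by at most $1/L$ when one coordinate of $y$ changes. The bounded differences inequality gives
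$$1/M\le\Pr[Y=0]\le \exp\big(-2L(\mathbb EY)^2\big),$$
so $\mathbb EY\le r/2$. A second application gives $\Pr[X\cap B=\emptyset]\le1/M$.

A cluster $K$ with $|K|\ge s$ contains at least $|K|/(2s)$ disjoint sets of size $s$. By Markov's inequality, at least half of them meet $B$, except with probability $2/M$. Also $|B|\le ne^{-L/2}$ by Hoeffding's inequality, so $|B|+k<s/2$ for large $L$ and $k\le M$. With $W=U$ and $\theta=1/(4s)$, we obtain $\mathbb E\,\Xi\le2\Delta n/M$.

Let $\gamma=r^2/(6\ln A)$, so that $n^\gamma=M^{1/3}$. For $k,\Delta,P\le n^\gamma$, Lemma 6 with $\pi=k/n$ shows that the output meets $H$ with probability $O(M^{-1/3})$. As $F\le2$ always, (7) bounds the ratio by
$$\frac{\tau(\tau+\frac12)+2\sqrt r+o(1)}{\tau+\frac12(1-1/k)(1-r)} .$$
This is at most $\tau+\delta+1/k$ when $r$ is small enough and $L$ is large. ∎

### B.9 Proof of Theorem 9

After scaling, $d(x,x')=(1-\langle x,x'\rangle)^\beta$ with $\beta\in\{1,\frac12\}$. For $|t|\le1$,
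$$1-\beta t-t^2\le(1-t)^\beta\le1-\beta t. \tag{8}$$

**The locations.** Let $\varepsilon\le10^{-6}$, let $N\to\infty$, and put $L=\lceil100\ln N\rceil$. Choose $\delta\in[1000\varepsilon,1000\varepsilon+2/L]$ so that $L(1-\delta)/2$ is an integer. Put $M=e^{L\delta^2}=N^{\Theta(\varepsilon^2)}$.

Draw $N$ independent *locations* uniformly from $\{\pm L^{-1/2}\}^L$. Call $x$ *low for* $y$ if $\langle x,y\rangle\le-0.9\delta$. Let $G_y$ be the set of locations $z$ with $\langle z,y\rangle=-\delta$. Let $\Gamma_y$ be the average of $\langle z,z'\rangle+\langle z,z'\rangle^2$ over $(z,z')\in G_y^2$. Each of the two terms has a nonnegative average.

We claim that, with positive probability, the following all hold:

1. Any two distinct locations are both low for at most $NM^{-0.64}$ locations $y$.
2. Every location $y$ has $|G_y|\ge NM^{-0.52}$.
3. The average of $\Gamma_y$ over all locations is at most $6\delta^2$.

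By Hoeffding's inequality, all pairwise inner products are at most $1/4$ with probability $1-o(1)$. Such a pair has $\|x+x'\|^2\le5/2$. If both are low for a random $y$, then $\langle x+x',y\rangle\le-1.8\delta$, which has probability at most $e^{-L(1.8\delta)^2/5}=M^{-0.648}$. The entropy estimate for binomial coefficients gives $\Pr[\langle z,y\rangle=-\delta]\ge M^{-0.505}/(L+1)$. Since $M\le N^{0.01}$, Chernoff and union bounds give properties 1 and 2 with probability $1-o(1)$.

Condition on $y$ and on which locations belong to $G_y$. These locations are then independent. The inner product of two of them has mean $\delta^2$ and variance at most $1/(L-1)$. So $\Gamma_y$ has conditional mean at most $2\delta^2$ whenever $G_y$ has the size in property 2. Markov's inequality gives property 3 with probability at least $2/3-o(1)$. Fix locations with all three properties.

**The instance.** Place $k/2$ items at each location, so that $n=Nk/2$. Draw a location $y$ uniformly. Items at $y$ get quality 5, and the other items that are not low for $y$ get quality $2+\delta^2$. Together they form $B$.

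For $i=1,\dots,k/2$, independently draw a uniform location from $G_y$ and put its $i$-th item into $H$. These items get quality 2, and all remaining items get zero. We may take $\pi=M^{0.52}/N$.

Selecting $H$ and the items at $y$ gives, by (8) and property 3,
$$
\mathbb E\,\mathrm{OPT}\ge\tfrac72+\tfrac14(1+\beta\delta-\delta^2)+\tfrac18(1-2/k)(1-6\delta^2)\ge\tfrac{31}8+\tfrac{\beta\delta}4-\delta^2-\tfrac1{4k}. \tag{9}
$$

Now let $S$ avoid $H$. Since $d\le2$, replacing one item lowers $D(S)$ by at most $2/k$. Thus $F$ does not decrease when we swap in a missing item at $y$. It also does not decrease when we replace an item of quality zero by a fictitious unit vector orthogonal to $y$ with quality $2+\delta^2$.

After these replacements, half of the items are at $y$, and the others have inner product greater than $-0.9\delta$ with $y$. The average inner product over ordered pairs of the latter, including equal pairs, is nonnegative. By (8),
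$$
F(S)\le\tfrac72+\tfrac{\delta^2}2+\tfrac14(1+0.9\beta\delta)+\tfrac18 . \tag{10}
$$
The last expression in (9) is below 4. It exceeds the bound in (10) by
$$\beta\delta/40-\tfrac32\delta^2-\tfrac1{4k}\ge9\varepsilon .$$

**Shielding.** Take $W=U$, $\theta=2/3$ and $s=kM$. For a cluster with $|K|\ge s$, let $\phi$ be the fraction of its items that are low for $y$. Property 1 gives
$$\mathbb E\phi^2\le M^{-0.64}+\frac{k}{2|K|}\le2M^{-0.64}.$$
The cluster is shielded when $\phi<1/3$. Hence $\mathbb E\,\Xi\le18\Delta nM^{-0.64}$.

For large $N$, we have $k,\Delta\le M^{0.05}$. If $P\le NM^{-1.6}$, Lemma 6 shows that the output meets $H$ with probability at most
$$9k\Delta M^{-0.12}+\frac{M^{0.52}}N\Big(PkM+\tfrac32P+k\Big)=o(1).$$
Since $F\le6$ always, (9) and (10) imply that the ratio is below $1-\varepsilon$. Finally, $NM^{-1.6}\ge n^{1-C\varepsilon^2}$ for large $N$. ∎
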